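# Dropout Training is Distributionally Robust for Classification up to a Logarithm, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the distributional robustness of dropout survives when the likelihood is replaced by the classification error. Blanchet, Kang, Montiel Olea, Nguyen and Zhang proved that dropout is the least favorable bounded, mean-one, independent multiplicative noise for the likelihood of a Generalized Linear Model. We show that a linear classifier with $K+1$ classes and error $\varepsilon$ under dropout of rate $\delta\le 1/2$ has error at most $\varepsilon(20+\kappa\ln(K/\varepsilon))$ under every such noise, in every dimension. Here $\kappa=(1-\delta)/(\delta\ln(1/\delta))$. Two lower bounds show that the logarithm cannot be removed. First, dropout training can miss the minimax value, and dropout noise can miss the maximin value, by the factor $(1+o(1))\kappa\ln(K/\varepsilon)$. Second, it is NP-hard to approximate the worst-case error within an absolute constant times this factor. For noise on the inputs of a neural network, a multiplicative guarantee holds with one hidden unit, and none holds with two.

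*Keywords:* Dropout, Distributionally Robust Optimization, Classification Error, Tail Comparison, Hardness of Approximation.

## 1. Introduction

*Dropout training* fits a model to covariates whose entries are deleted at random (Srivastava et al., 2014). Blanchet et al. (2020) gave it a decision-theoretic justification. In their game, a statistician chooses a Generalized Linear Model, and nature multiplies the covariates by independent mean-one variables in $[0,1/(1-\delta)]$. Dropout noise is nature's best response to every model, so dropout training is minimax.

That argument needs a loss that is convex in the covariates. It does not cover the error rate of a classifier. Nor does it cover noise on the inputs of a neural network, a case those authors leave open. Our goal is to find how far their theorem extends without convexity.

Our main result (Theorem 1) is that a linear classifier with $K+1$ classes and dropout error $\varepsilon$ has worst-case error at most
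$$\varepsilon\big(20+\kappa\ln(K/\varepsilon)\big).$$
At the rate $\delta=1/2$ this is $\varepsilon(20+\log_2(K/\varepsilon))$. The bound involves no margin, norm or dimension.

The closest earlier results compare tails of bounded sums with tails of Bernoulli sums. Bentkus (2004) bounds the tail of a martingale whose increments have a common range by $e$ times the log-concave hull of a binomial tail. He also shows that the hull cannot be deleted at the price of a constant factor. The case $K=1$ of our results gives the asymptotically exact price of using the Bernoulli tail itself, for arbitrary weights. For $K>1$, the question concerns a distributionally robust joint chance constraint. Such constraints are commonly treated by convex surrogates or union bounds (Nemirovski and Shapiro, 2006; Xie et al., 2022). A union bound can lose a factor $K$, whereas in Theorem 1 the number $K$ appears only inside the logarithm.

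Two lower bounds show that this is as far as one can go. Theorem 2 shows that each player can lose the full logarithmic factor, including the constant $\kappa$, by following the dropout strategy. Theorem 3 shows that, unless P = NP, no polynomial-time method approximates the worst-case error better than the dropout error does, up to an absolute constant.

Sections 2 and 3 describe the model and the game. Section 4 states the guarantee, and Sections 5 and 6 state the lower bounds. Section 7 treats neural networks. The proofs are in the Appendix.

## 2. Dropout Training in Linear Classification

### 2.1 Linear Classifiers

Let $X\in\mathbb R^d$ and $Y\in\{0,\dots,K\}$. A parameter $\theta=(\beta_i,b_i)_{i=0}^K$ gives label $i$ the score $\beta_i^\top x+b_i$. The classifier $c_\theta(x)$ returns the smallest label of maximal score.

A *halfspace* is a set $\{a^\top z\le t\}$ or $\{a^\top z<t\}$, where $a=0$ is allowed. For each label $y$, the set $\{x:c_\theta(x)\ne y\}$ is a union of $K$ halfspaces.

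### 2.2 Dropout Training

Fix $\delta\in(0,1/2]$ and put
$$\lambda=\frac{1-\delta}{\delta},\qquad \kappa=\frac{\lambda}{\ln(1+\lambda)}=\frac{1-\delta}{\delta\ln(1/\delta)}.$$
Under the dropout distribution $\mathbb Q^\star$, the coordinates of $\xi\in\mathbb R^d$ are independent. Each equals $0$ with probability $\delta$ and $1/(1-\delta)$ otherwise. The classifier sees the coordinatewise product $X\odot\xi$. In this paper, dropout training means minimizing the resulting probability of error.

### 2.3 Question of Interest

Dropout noise is not the worst case for the error rate.

**Example 1.** Let $K=1$, $X=(1-\delta)\mathbf 1$ and $Y=0$, and take $1-\delta<\rho<t<1$. Consider the classifier that reports label 1 when its inputs sum to less than $t$. Under dropout it errs only if every coordinate is deleted, which has probability $\varepsilon=\delta^d$.

Now let $\xi_j$ equal $\rho/(1-\delta)$ with probability $(1-\delta)/\rho$, and $0$ otherwise. The classifier also errs when exactly one coordinate survives. As $\rho\uparrow1$, its error tends to
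$$(1+\lambda d)\delta^d=\varepsilon\big(1+\kappa\ln(1/\varepsilon)\big).$$

We ask whether nature can gain more than this, and whether the statistician can avoid the loss.

## 3. Problem Setup

**Actions and payoff.** Let $\mathbb Q_0$ be a reference distribution of $(X,Y)$, such as the empirical distribution. The statistician chooses $\theta$ from a set $\Theta$. As in Blanchet et al. (2020), nature chooses from the set $\mathcal U$ of product distributions on $[0,1/(1-\delta)]^d$ with mean-one coordinates. The statistician pays
$$R(\theta,\mathbb Q)=(\mathbb Q_0\otimes\mathbb Q)\{c_\theta(X\odot\xi)\ne Y\}.$$
The *dropout error* is $R^\star(\theta)=R(\theta,\mathbb Q^\star)$. The *worst-case error* is $\overline R(\theta)=\sup_{\mathbb Q\in\mathcal U}R(\theta,\mathbb Q)$.

**Values.** The dropout, maximin and minimax values are
$$V^\star=\inf_\theta R^\star(\theta),\qquad \underline V=\sup_{\mathbb Q\in\mathcal U}\inf_\theta R(\theta,\mathbb Q),\qquad \overline V=\inf_\theta\overline R(\theta).$$
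We write $\widehat\theta$ for any minimizer of $R^\star$. For the likelihood of a Generalized Linear Model, Blanchet et al. (2020) show that the analogues of $V^\star$, $\underline V$, $\overline V$ and $\overline R(\widehat\theta)$ all coincide.

## 4. Dropout Training is Robust up to a Logarithm

Define
$$g_K(\varepsilon)=\min\big\{1,\ \varepsilon(20+\kappa\ln(K/\varepsilon))\big\},\qquad g_K(0)=0.$$
This function is concave on $[0,1]$ and maximal at $1$, so it is nondecreasing.

**Theorem 1.**

*(a) Let $\xi$ take values in $[0,1/(1-\delta)]^d$ and satisfy $\mathbb E\prod_{j\in S}\xi_j=1$ for every $S\subseteq\{1,\dots,d\}$. If $E$ is a union of $K$ halfspaces, then*
$$\mathbb P(\xi\in E)\le g_K(\mathbb Q^\star(E)).$$

*(b) For every $\mathbb Q_0$ and $\theta$, we have $R^\star(\theta)\le\overline R(\theta)\le g_K(R^\star(\theta))$. Consequently, for every $\Theta$,*
$$V^\star\le\underline V\le\overline V\le\overline R(\widehat\theta)\le g_K(V^\star).$$

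**Proof.** See Appendix A.1. ∎

The first statement in (b) holds however $\theta$ was obtained, for instance by minimizing a logistic loss. With 1000 classes and $\delta=1/2$, a dropout error of $0.1\%$ certifies a worst-case error below $4\%$. Part (a) also lets nature choose each $\xi_j$ after seeing the earlier coordinates, provided its conditional mean is one.

The proof rounds $\xi$ at random to a vertex of the box. This is the classical coupling behind the convex comparison of Madansky (1959), and the rounded vector is exactly dropout noise. Rounding can move a point out of $E$, but we show that it essentially suffices to enlarge $E$ by a single coordinate flip. We then show that one flip enlarges a union of $K$ halfspaces by at most the factor $2+\kappa\ln(K/\varepsilon)$.

The second step adds the halfspaces one at a time, an idea taken from Kane's (2014) bound on average sensitivity; see also O'Donnell et al. (2022). The vertex boundary of a single halfspace under the uniform measure was studied by Keller and Klein (2019).

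## 5. The Logarithm is Necessary for Both Players

Example 1 concerns a classifier chosen by hand. The next result shows that the same loss arises after optimization, and that the term $\ln K$ is needed. We write $a\sim b$ when $a/b\to1$.

**Theorem 2.** *Fix $\delta$. Let $k\to\infty$, and let $K=K_k\ge1$ be any sequence such that $\varepsilon=K\delta^k$ satisfies $k\varepsilon\to0$. Let $d=Kk$, and let $\Theta$ consist of all linear classifiers.*

*(a) There are finitely supported distributions $\mathbb Q_0$ for which $R^\star$ attains its minimum and, for every choice of minimizer,*
$$V^\star\sim\overline V\sim\varepsilon,\qquad \overline R(\widehat\theta)\sim\kappa\,\varepsilon\ln(K/\varepsilon).$$

*(b) There are finitely supported distributions $\mathbb Q_0$ for which*
$$V^\star\sim\varepsilon,\qquad \underline V\sim\kappa\,\varepsilon\ln(K/\varepsilon).$$

**Proof.** See Appendix A.2. ∎

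In (a), a robust classifier exists, and dropout training misses it by the largest factor Theorem 1 allows. In (b), dropout noise falls short of being least favorable by that factor. The condition $k\varepsilon\to0$ says only that the upper bound tends to zero. Both constructions use the block structure of the tribes function of Ben-Or and Linial (1985).

## 6. No Efficient Method Does Better

One could try to estimate the worst-case error in another way, for example with a convex relaxation or a different noise. In the worst case, no such method gains more than a constant.

**Theorem 3.** *Fix a rational $\delta\in(0,1/2]$ and integers $K\ge1$ and $m\ge36$. Put*
$$n=\lceil\lambda m\rceil,\qquad q=\delta^m(1-\delta)^n,\qquad \varepsilon=1-(1-q)^K,$$
*and suppose that $\lambda mKq\le1/5$. The input is a finitely supported rational $\mathbb Q_0$ and a rational $\theta$ with $R^\star(\theta)=\varepsilon$. It is NP-hard to distinguish*
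$$\overline R(\theta)\le7\varepsilon\qquad\text{from}\qquad \overline R(\theta)\ge\frac{\lambda m}{5}\,\varepsilon.$$
*Moreover, $\lambda m/5\ge(\kappa/15)\ln(K/\varepsilon)$.*

**Proof.** See Appendix A.3. ∎

The hypothesis holds for all large $m$, so $\varepsilon$ can be arbitrarily small. Approximating the worst-case error within a factor below $(\kappa/105)\ln(K/\varepsilon)$ is therefore NP-hard. The dropout error, which can be estimated by sampling, achieves the factor $20+\kappa\ln(K/\varepsilon)$. The two factors have the same order in $\delta$, $K$ and $\varepsilon$ simultaneously. The conclusion extends to randomized methods unless NP ⊆ BPP.

The reason for the hardness is that nature can shrink different coordinates on very different scales. Its gain then depends on how the scales are ordered, so it faces an ordering problem. We prove that this problem is hard by adapting the method of Guruswami et al. (2011), which builds on the multiscale instances of Charikar et al. (2007). Starting from a theorem of Bhangale and Khot (2022) makes the result unconditional.

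## 7. Extensions

### 7.1 Noise on the Last Hidden Layer

Theorem 1(b) applies to any network with a linear classification layer when nature corrupts the last hidden layer. For each choice of weights, apply part (a) with the hidden features in place of $X$.

### 7.2 Noise on the Inputs

Consider squared loss and the network
$$\Omega_\theta(x)=b_0+\sum_{l=1}^{H}\beta_l\,h(w_l^\top x+b_l),$$
where $h$ is nondecreasing with limits $0$ and $1$. Blanchet et al. (2020) give a linearization heuristic suggesting that dropout on the inputs is nearly least favorable when $\delta$ is small. The next two results describe what holds uniformly over the weights.

For $H=1$ the loss is *quasi-convex* in $x$, meaning that its sublevel sets are convex.

**Proposition 4.** *For every Borel quasi-convex $\ell:\mathbb R^d\to[0,\infty)$ and every $\mathbb Q\in\mathcal U$,*
$$\mathbb E_{\mathbb Q}\,\ell(\xi)\le(19+\lambda d)\,\mathbb E_{\mathbb Q^\star}\,\ell(\xi).$$
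*No factor below $1+\lambda d$ is valid, even for the squared loss of one hidden unit.*

**Proposition 5.** *Let $H\ge2$, $d=1$ and $\gamma\in(0,1)$. There is a two-point distribution $\mathbb Q_0$ whose dropout and minimax values for squared loss are at most $\gamma$. Yet every dropout-trained network has loss at least $1-\gamma$ under $\xi\equiv1$.*

**Proof.** See Appendix A.4 for both propositions. ∎

## 8. Concluding Remarks

For the classification error, the exact equilibrium of Blanchet et al. (2020) becomes an approximate one, and the price is asymptotically $\kappa\ln(K/\varepsilon)$. Both players can be made to pay it, and no efficient estimate of the worst-case error avoids it unless P = NP. Among the rates considered, $\kappa$ is smallest at $\delta=1/2$. We have not optimized the additive constant 20 or the absolute constants in Theorem 3.

## Appendix A

Throughout, we work with $\zeta=(1-\delta)\xi\in[0,1]^d$. Covariates are specified through $x=X/(1-\delta)$, so the corrupted input is $x\odot\zeta$. Under dropout, $\zeta$ has the law $\mu=\mathrm{Bernoulli}(1-\delta)^{\otimes d}$.

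The *rounding* $Z$ of $\zeta$ has, conditionally on $\zeta$, independent coordinates $Z_j\sim\mathrm{Bernoulli}(\zeta_j)$. Under the hypothesis of Theorem 1(a), $\mathbb E\prod_{j\in S}Z_j=(1-\delta)^{|S|}$ for all $S$. These moments determine a law on $\{0,1\}^d$, so $Z\sim\mu$.

### A.1 Proof of Theorem 1

We need two lemmas. The first is a small-deviation inequality in the spirit of Feige (2006). Its fourth-moment step is standard (He et al., 2008).

**Lemma 6.** *Let $B_j\sim\mathrm{Bernoulli}(p_j)$ be independent and let $w_j\ge0$. Put $S=\sum_jw_jB_j$ and $S_{\max}=\max_jw_jB_j$. Then*
$$\mathbb P(S-S_{\max}>\mathbb ES)\le18\,\mathbb P(S\le\mathbb ES).$$

**Proof.** Write $s=\mathbb P(S-S_{\max}>\mathbb ES)$ and $r=\mathbb P(S\le\mathbb ES)$. Discard the zero weights and sort the others in decreasing order. If $\sum_jp_j<1/2$, then $r\ge\mathbb P(S=0)\ge1/2$ and we are done.

Otherwise, let $k$ be the first index with $p_1+\dots+p_k\ge1/2$, and rescale so that $w_k=1$. Let $A$ be the event that $B_j=0$ for all $j<k$, and put
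$$b=1-\mathbb P(A)\le\sum_{j<k}p_j<\tfrac12,\qquad W=\sum_{j\ge k}w_j(B_j-p_j),\qquad v=\mathbb EW^2.$$

On $A$ we have $S-S_{\max}\le\sum_{j>k}w_jB_j$. Also $\mathbb ES\ge\frac12+\sum_{j>k}w_jp_j$. Independence and Cantelli's inequality give
$$s\le b+(1-b)\frac{4v}{1+4v}=\frac{b+4v}{1+4v}.\tag{1}$$
If $A$ occurs and $W\le b$, then $S\le\mathbb ES$. Hence
$$r\ge(1-b)\,\mathbb P(W\le b).\tag{2}$$

*Case $v\le2b$.* If $b=0$, then $s=0$. Otherwise (1) gives $s\le9b/(1+8b)$, and Cantelli's inequality gives $\mathbb P(W\le b)\ge b^2/(b^2+v)\ge b/(b+2)$. Therefore
$$\frac sr\le\frac{9(b+2)}{(1+8b)(1-b)}\le18,$$
where the last step is equivalent to $16b\le13$.

*Case $v>2b$.* The identities
$$3y^2-2y-y^4=-y(y-1)^2(y+2)=5-(y^2-2)^2-(y+1)^2$$
show that this polynomial is at most $5\cdot\mathbf 1\{y\le0\}$. The summands of $W$ are bounded by one in absolute value, so $\mathbb EW^4\le v+3v^2$. Taking $y=tW$ with $t=\sqrt{3/(2+6v)}$ gives
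$$\mathbb P(W\le0)\ge\frac{9v}{20(1+3v)}.$$
By (1) and (2),
$$\frac sr\le\frac{10(1+3v)}{(1+4v)(1-b)}\le\frac{10(1+6b)}{(1+8b)(1-b)}\le16.$$
The last step is equivalent to $(1-2b)(3+32b)\ge0$. ∎

Let $E=H_1\cup\dots\cup H_K$, where $H_i$ is $\{a_i^\top z\le t_i\}$ or $\{a_i^\top z<t_i\}$. Put $E_0=E\cap\{0,1\}^d$, and let $E_1$ be the set of vertices within Hamming distance one of $E_0$.

Choose a vertex $u^i$ that minimizes $a_i^\top z$. Then
$$a_i^\top z=a_i^\top u^i+\sum_j|a_{ij}|\,|z_j-u^i_j|\qquad\text{for }z\in[0,1]^d.\tag{3}$$
For each $i$, fix an order of the coordinates by decreasing $|a_{ij}|$. For a vertex $z$, obtain $T_iz$ by flipping the first coordinate at which $z$ differs from $u^i$, and set $T_iu^i=u^i$. By (3), $T_iz$ minimizes the linear form $a_i$ over the vertices within distance one of $z$.

**Lemma 7.** *If $\mu(E_0)=\varepsilon>0$, then $\mu(E_1)\le\varepsilon(2+\kappa\ln(K/\varepsilon))$.*

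**Proof.** Let $D_i$ be the set of vertices in $H_i$ and in no earlier halfspace, and put $\varepsilon_i=\mu(D_i)$. Then $\sum_i\varepsilon_i=\varepsilon$.

Assign each $z\in E_1\setminus E_0$ to the first $i$ for which $z$ has a neighbor in $H_i$. Let $A_i$ be the set assigned to $i$. For $z\in A_i$, the vertex $T_iz$ lies in $H_i$ and differs from $z$. It lies in no earlier halfspace, by the choice of $i$. Thus $T_i(A_i)\subseteq D_i$, and $A_i$ is empty if $\varepsilon_i=0$.

Fix $i$ with $\varepsilon_i>0$, and number the coordinates in its order. Put
$$\lambda_j=\frac{\mu(z_j\ne u_j^i)}{\mu(z_j=u_j^i)}\le\lambda,\qquad \pi_l=\prod_{j\le l}(1+\lambda_j)^{-1}.$$
Consider the points of $A_i$ whose first disagreement with $u^i$ is at $j$. On these points $T_i$ is injective and $\mu(z)=\lambda_j\mu(T_iz)$, so their mass is at most $\lambda_j\varepsilon_i$. The points whose first disagreement comes after $l$ have mass at most $\pi_l$.

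By concavity, $y\le\kappa\ln(1+y)$ on $[0,\lambda]$. Hence, for every $l\in\{0,\dots,d\}$,
$$\mu(A_i)\le\kappa\varepsilon_i\ln(1/\pi_l)+\pi_l\mathbf 1\{l<d\}.$$
Take the largest $l$ with $\pi_l\ge\varepsilon_i$. If $l<d$, then $\pi_l=(1+y)\varepsilon_i$ with $0\le y<\lambda$, and
$$\mu(A_i)\le\varepsilon_i\big(\kappa\ln(1/\varepsilon_i)-\kappa\ln(1+y)+1+y\big)\le\varepsilon_i\big(1+\kappa\ln(1/\varepsilon_i)\big).$$
If $l=d$, the final bound is immediate. Now sum over $i$, use $\sum_i\varepsilon_i\ln(1/\varepsilon_i)\le\varepsilon\ln(K/\varepsilon)$, and add $\mu(E_0)$. ∎

**Proof of Theorem 1.** Condition on $\zeta$ and suppose that $\zeta\in H_i$. Apply Lemma 6 with $w_j=|a_{ij}|$ and $B_j=|Z_j-u_j^i|$, so that $p_j=|\zeta_j-u_j^i|$. By (3), the event $S\le\mathbb ES$ implies $Z\in H_i$. Likewise, $S-S_{\max}\le\mathbb ES$ implies $T_iZ\in H_i$. Therefore
$$\mathbf 1\{\zeta\in E\}\le\mathbb P(Z\in E_1\mid\zeta)+18\,\mathbb P(Z\in E_0\mid\zeta).$$
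Taking expectations gives
$$\mathbb P(\zeta\in E)\le\mu(E_1)+18\,\mu(E_0).\tag{4}$$
If $\mu(E_0)=0$, both sets are empty. Otherwise Lemma 7 applies. This proves (a).

For (b), apply (a) conditionally on $(X,Y)$ and use Jensen's inequality for $g_K$. The remaining inequalities follow from $\mathbb Q^\star\in\mathcal U$ and the definitions. ∎

### A.2 Proof of Theorem 2

Split the coordinates into blocks $I_1,\dots,I_K$ of size $k$. Let $\mathbf 1_{-i}$ be the indicator vector of the complement of $I_i$, and let $e_j$ be the $j$th unit vector. Let $\theta_t$ give label 0 the score $0$, and label $i\ge1$ the score $t-\sum_{j\in I_i}x_j$.

Note that $\kappa\ln(K/\varepsilon)=\lambda k$. Since $k\varepsilon\to0$,
$$1-(1-a\delta^k)^K\sim a\varepsilon\qquad\text{uniformly for }1\le a\le1+\lambda k.\tag{5}$$
Once $V^\star\sim\varepsilon$ is established, Theorem 1 gives the required upper bounds on $\overline R(\widehat\theta)$ and $\underline V$.

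**Part (a).** Take $\rho\in(1-\delta,1)$, to be chosen close to one. Let $\mathbb Q_0$ have three kinds of atoms:

1. $(\mathbf 1,0)$, with mass $1-\varepsilon-\varepsilon^2$.
2. $(\mathbf 1_{-i},i)$ for each $i$, with mass $\delta^k$ each.
3. $(\rho(e_j+\mathbf 1_{-i}),i)$ for each $i$ and $j\in I_i$, with mass $\varepsilon^2/(Kk)$ each.

*The dropout minimizers.* Under dropout, each input is $z$ or $\rho z$ for a vertex $z$. At $z$, the first kind gives label 0 the mass $(1-\varepsilon-\varepsilon^2)\mu(z)$. The second kind gives label $i$ the mass $\mu(z)$ if $z$ vanishes on $I_i$, and no mass otherwise.

At $\rho z$, the third kind gives label $i$ a mass proportional to $k$, $1$ or $0$, according as $z$ has zero, one, or more ones in $I_i$. At the origin the contributions add, and the labels $1,\dots,K$ tie and exceed label 0.

For $t\in(\rho,1)$, the classifier $\theta_t$ therefore selects a label of largest mass at every input. So it minimizes $R^\star$, and every other minimizer must also select such a label. In particular,
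$$c_{\widehat\theta}(\rho z)\ne0\quad\text{whenever some block of }z\text{ has at most one nonzero entry.}\tag{6}$$
The error of $\theta_t$ on the first atom, together with (5), gives $V^\star\ge(1-o(1))\varepsilon$.

*The minimax value.* For admissible noise, Markov's inequality applied to $1-\zeta_j$ gives $\mathbb P(\zeta_j\le s)\le\delta/(1-s)$ for $0\le s<1$. For $s>0$, the classifier $\theta_s$ therefore errs on the first atom with probability at most $K(\delta/(1-s))^k$. On an atom of the second kind it errs only if another block vanishes, which has probability at most $\varepsilon$. Letting $s\downarrow0$ gives $\overline V\le\varepsilon+2\varepsilon^2$. Hence $V^\star\sim\overline V\sim\varepsilon$.

*Nature's response.* Let $\zeta_j=\rho$ with probability $(1-\delta)/\rho$, and $\zeta_j=0$ otherwise. By (6), every minimizer misclassifies the first atom whenever some block of $\zeta$ has at most one nonzero entry. As $\rho\uparrow1$, the probability of this event tends to
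$$1-\big(1-(1+\lambda k)\delta^k\big)^K\sim\lambda k\varepsilon.$$
Choosing $\rho=\rho_k$ close enough to one proves (a).

**Part (b).** Take $\eta\in(0,\delta)$ small, and put $\rho=1-\eta^2$ and $\gamma=k\varepsilon/\delta$. Give mass $1-\gamma$ to $(\mathbf 1,0)$. Give mass $\delta^{k-1}$ to $(\rho e_j+\mathbf 1_{-i},i)$ for each $i$ and $j\in I_i$.

*The dropout value.* For $t\in(\rho,1)$, the classifier $\theta_t$ errs under dropout only if $\zeta$ vanishes on a block. Thus $V^\star\le\varepsilon$. At a vertex $z$ that vanishes on $I_i$, labels 0 and $i$ have masses $(1-\gamma)\mu(z)$ and $k\mu(z)$. Every classifier loses at least the smaller mass. By (5), $V^\star\sim\varepsilon$.

*The maximin value.* Let $\zeta_j$ be zero with probability $\delta'$, and uniform on $[1-\eta,1]$ otherwise. Choose $\delta'\in(0,\delta)$ so that $(1-\delta')(1-\eta/2)=1-\delta$. Call the resulting product law $\nu$.

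Let $F_j$ be the set of inputs whose $j$th coordinate lies in $[1-\eta,\rho]$ and whose other coordinates in that block vanish. On $F_j$, the corrupted $j$th atom has density $(\delta')^{1-k}/\rho$ with respect to $\nu$. After weighting by the atom's mass $\delta^{k-1}$, this density is at least one.

Thus, on $F=\bigcup_jF_j$, the nonzero labels together carry a measure at least $\nu$, while label 0 carries $(1-\gamma)\nu$. Every classifier therefore has error at least $(1-\gamma)\nu(F)$. Finally,
$$\nu(F)=1-\big(1-k(\delta')^{k-1}(1-\delta')(1-\eta)\big)^K.$$
As $\eta\downarrow0$, this tends to $1-(1-\lambda k\delta^k)^K\sim\lambda k\varepsilon$. Choosing $\eta=\eta_k$ small enough proves (b). ∎

### A.3 Proof of Theorem 3

We use two published results.

A *unique game* is a bipartite graph with a permutation $\pi_{vw}$ of $\{1,\dots,L\}$ on each edge $(v,w)$. A labeling $\ell$ satisfies the edge if $\ell(v)=\pi_{vw}(\ell(w))$.

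**Fact A** (Bhangale and Khot, 2022). *For each $\sigma>0$ there is $L$ such that the following cases are NP-hard to distinguish for left-regular unique games. In the first, some labeling satisfies all edges at a fraction at least $1/2-\sigma$ of the left vertices. In the second, every labeling satisfies at most a fraction $\sigma$ of the edges.*

Necessarily $L\ge1/\sigma$, since a random labeling satisfies each edge with probability $1/L$.

For a finite set $\Sigma$ with the uniform measure, write $f=\sum_Sf_S$ for the orthogonal Efron–Stein decomposition on $\Sigma^L$. Put $\mathsf T_\rho f=\sum_S\rho^{|S|}f_S$ and $\mathrm{Inf}_l(f)=\sum_{S\ni l}\|f_S\|_2^2$. The operator $\mathsf T_\rho$ averages over resampling each coordinate with probability $1-\rho$.

**Fact B** (Mossel et al., 2010, Theorem 4.4). *Given $\Sigma$, $\rho\in[0,1)$ and $\omega>0$, there is $\tau>0$ with the following property. For every $L$ and every $\psi:\Sigma^L\to[0,1]$ with all influences at most $\tau$,*
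$$\langle\psi,\mathsf T_\rho\psi\rangle\le(\mathbb E\psi)^{2/(1+\rho)}+\omega.$$

Their main term is the limiting noise stability of a threshold function with mean $\mathbb E\psi$. Hypercontractivity bounds it by the power displayed here.

**Lemma 8.** *Fix integers $m,n\ge1$ and $0<\alpha\le1/25$. The input is a rational distribution on pairs $(P,N)$ of disjoint subsets of a finite set, with $|P|=m$ and $|N|=n$. The following cases are NP-hard to distinguish.*

*Yes: some integer vector $r$ satisfies $\min_Pr>\max_Nr$ with probability at least $0.23$.*

*No: for every real vector $s$, with $i$ uniform in $P$ and $j$ uniform in $N$,*
$$\mathbb P\big(s_i>\max_Ns\big)\le\frac1{n+1}+\alpha,\qquad \mathbb P\big(s_j>\max_Ps\big)\le\frac1{m+1}+\alpha.$$

**Proof.** *Parameters.* Put $\eta=1/(100(m+n))$. Choose an integer $J$, and then an integer $M$, such that
$$\big(J^{-\eta/(2-\eta)}+J^{-1}\big)^{1/2}\le\frac\alpha4,\qquad \frac{2J}{\eta\sqrt M}\le\frac\alpha4.\tag{7}$$
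Let $\Sigma=\{0,1\}^M$, read as integers in binary. Take $\tau$ from Fact B with $\rho=1-\eta$ and $\omega=J^{-2}$. The constant $\sigma\le0.01$ in Fact A is chosen last.

*Construction.* A *random prefix* is a uniform binary string whose length is uniform on $\{1,\dots,M\}$. Its *sibling* is obtained by flipping its last bit. Choose a uniform left vertex $v$ and a vector $a$ of $L$ independent random prefixes. Let $\bar a$ be the vector of their siblings.

A *query from $(v,a)$* is generated in three steps:

1. Choose a uniform edge $(v,w)$.
2. For each $l$, choose $y_l$ uniformly among the elements of $\Sigma$ with prefix $a_l$. Then resample it uniformly from $\Sigma$ with probability $\eta$.
3. Return $(w,y\circ\pi_{vw})$, where $(y\circ\pi)_l=y_{\pi(l)}$.

Let $P$ consist of $m$ independent queries from $(v,a)$, and let $N$ consist of $n$ independent queries from $(v,\bar a)$.

Given $a$, each $y_l$ takes any particular value with probability at most $1-\eta/2$. So the probability that two of the queries coincide is at most $(m+n)^2(1-\eta/2)^L$. This is at most $\alpha/4$ when $\sigma$ is small.

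The output is the distribution conditioned on distinct queries. It can be listed in polynomial time. We analyze the unconditioned distribution, since conditioning changes each probability by at most $\alpha/4$.

*Completeness.* Put $r(w,y)=y_{\ell(w)}$. Suppose that all edges at $v$ are satisfied, that $a_{\ell(v)}$ ends in 1, and that coordinate $\ell(v)$ is never resampled. Then $\min_Pr>\max_Nr$. After conditioning, this has probability at least $0.49\cdot0.5\cdot0.99-0.01>0.23$.

*Soundness.* Replacing $s$ by its ranks, we may assume that it is integer valued. Give each query the score $s+U$, with a fresh uniform $U\in[0,1)$. This preserves strict inequalities and makes all score distributions continuous. Fix $v$ and put
$$h_{w,t}(y)=\mathbb P(s(w,y)+U\le t),\qquad f_t(y)=\mathbb E_{w\sim v}\,h_{w,t}(y\circ\pi_{vw}).$$
For a function on $\Sigma$, let $C$ be the operator that averages over the strings with a given prefix. Put $\Gamma=C^{\otimes L}\mathsf T_{1-\eta}$. The score of a query from $(v,a)$ has distribution function $G_a(t)=\Gamma f_t(a)$.

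Given $(v,a)$, the probability that one such score exceeds $n$ scores from $(v,\bar a)$ is
$$\int(1-G_a)\,d(G_{\bar a}^n)\le\frac1{n+1}+\sup_t\big(G_{\bar a}(t)-G_a(t)\big).\tag{8}$$
Choose $-\infty=t_0<\dots<t_J=\infty$ with $\mathbb Ef_{t_b}=b/J$. Put $\varphi_b=f_{t_b}-f_{t_{b-1}}$, which takes values in $[0,1]$ and has mean $1/J$. By monotonicity in $t$, the supremum in (8) is at most
$$\sum_{b=1}^J\big|\Gamma f_{t_b}(a)-\Gamma f_{t_b}(\bar a)\big|+\Big(\sum_{b=1}^J(\Gamma\varphi_b(a))^2\Big)^{1/2}.\tag{9}$$

*The first term of (9).* Let $\bar C$ be $C$ evaluated at the sibling. Both operators are $L^2$ contractions that fix constants and preserve means. At a prefix of length $t$, the value of $(C-\bar C)f$ is twice the $t$th martingale difference of $f$. Hence $\|C-\bar C\|\le2/\sqrt M$.

For $f$ on $\Sigma^L$, the functions $(C^{\otimes L}-\bar C^{\otimes L})f_S$ are mutually orthogonal. Indeed, each depends only on the coordinates in $S$ and has mean zero in each of them. By telescoping, each has norm at most $2|S|\,\|f_S\|_2/\sqrt M$. Since $|S|(1-\eta)^{|S|}\le1/\eta$,
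$$\mathbb E_a\big|\Gamma f(a)-\Gamma f(\bar a)\big|\le\frac{2\|f\|_2}{\eta\sqrt M}.$$
By (7), the first term of (9) has mean at most $\alpha/4$.

*The second term of (9).* Define
$$\mathcal I_l(f)=\mathrm{Inf}_l\big(\mathsf T_{\sqrt{1-\eta}}f\big)=\sum_{S\ni l}(1-\eta)^{|S|}\|f_S\|_2^2.$$
Then $\sqrt{\mathcal I_l}$ is a seminorm bounded by $\|\cdot\|_2$, and $\sum_l\mathcal I_l(f)\le\|f\|_2^2/\eta$.

Call $v$ *exceptional* if $\mathcal I_l(\varphi_b)>\tau$ for some $l$ and $b$. If $v$ is not exceptional, Fact B applied to $\mathsf T_{\sqrt{1-\eta}}\varphi_b$ gives
$$\|\Gamma\varphi_b\|_2^2\le\|\mathsf T_{1-\eta}\varphi_b\|_2^2\le J^{-2/(2-\eta)}+J^{-2}.$$
By Jensen's inequality and (7), the second term of (9) then has mean at most $\alpha/4$.

*Exceptional vertices are rare.* Let $\mathcal L_w$ be the set of $l$ such that $\mathcal I_l(h_{w,t})\ge\tau/8$ for some $t$. To bound its size, split the values of $t$ into at most $\lceil32/\tau\rceil$ classes, in each of which $\mathbb Eh_{w,t}$ varies by at most $\tau/32$.

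The functions $h_{w,t}$ take values in $[0,1]$ and increase with $t$. Two functions in one class are therefore at squared distance at most $\tau/32$. Fix one representative per class. Every $l\in\mathcal L_w$ has $\mathcal I_l\ge\tau/32$ for some representative. Hence
$$|\mathcal L_w|\le\Lambda:=\lceil32/\tau\rceil\cdot\frac{32}{\tau\eta}.$$

If $v$ is exceptional, then $\mathcal I_l(f_t)>\tau/4$ for some $l$ and $t$. By convexity,
$$\mathbb E_{w\sim v}\,\mathcal I_{\pi_{vw}^{-1}(l)}(h_{w,t})>\tau/4.$$
So $\pi_{vw}^{-1}(l)\in\mathcal L_w$ for at least a fraction $\tau/8$ of the edges at $v$. Label $v$ by $l$, and label each $w$ uniformly from $\mathcal L_w$ when this set is nonempty. In expectation, at least a fraction $\tau/(8\Lambda)$ of the edges at each exceptional vertex are satisfied.

The fraction of exceptional vertices is thus at most $8\Lambda\sigma/\tau$, which is at most $\alpha/4$ when $\sigma$ is small.

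Adding the four errors of size $\alpha/4$ proves the first inequality of the No case. The second follows in the same way, because $(a,\bar a)$ and $(\bar a,a)$ have the same law. ∎

**Proof of Theorem 3.** Apply Lemma 8 with $\alpha=1/(10(\lambda m+n))$. The coordinates of the covariate are indexed by $K$ copies of the ground set. Draw $(P,N)$, let $x$ equal $\mathbf 1_P-\mathbf 1_N$ in every copy, and let $Y=0$.

Give label 0 the score $0$. Give label $i\ge1$ the score $1-n$ minus the sum of the inputs in copy $i$. The classifier errs exactly when, in some copy,
$$\sum_{i\in P}\zeta_i+\sum_{j\in N}(1-\zeta_j)<1.\tag{10}$$
Under dropout, (10) has probability $q$ in each copy. So $R^\star(\theta)=\varepsilon$. We use the elementary bounds
$$0.9\,Ky\le1-(1-y)^K\le Ky\qquad\text{for }0\le Ky\le1/5.\tag{11}$$

*Yes case.* Put $s_j=c(n+1)^{r_j}$ with $c>0$ small. In every copy, let $\zeta_j$ take the values $0$ and $1-s_j$, with mean $1-\delta$.

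If $\min_Pr>\max_Nr$, then $s_i>\sum_{j\in N}s_j$ for every $i\in P$. So (10) holds whenever exactly one coordinate in $P$ and all coordinates in $N$ are nonzero. As $c\downarrow0$, this event has probability tending to $\lambda mq$ in each copy. By (11),
$$\overline R(\theta)\ge0.23\cdot0.9\,\lambda mKq\ge\lambda m\varepsilon/5.$$

*No case.* Fix an admissible noise and one copy. Let $Z$ be the rounding of $\zeta$, and put
$$\Delta=\sum_{i\in P}Z_i+\sum_{j\in N}(1-Z_j).$$
On the event (10), the conditional mean of $\Delta$ given $(\zeta,P,N)$ is less than one. By Markov's inequality, $\Delta\le1$ then has conditional probability at least $1/2$. So the probability of (10) is at most twice the probability that (10) holds and $\Delta\le1$.

The pairs $(\zeta_j,Z_j)$ are independent across $j$. We can therefore write $\zeta_j=\zeta_j^{Z_j}$, where $\zeta_j^u$ has the law of $\zeta_j$ given $Z_j=u$, and the vectors $\zeta^0,\zeta^1$ are independent of $(Z,P,N)$. There are three possibilities:

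- The event $\Delta=0$ has probability $q$.
- The event that $\Delta=1$ arises at a given $i\in P$ has probability $\lambda q$. In this case (10) forces $1-\zeta_i^1>\max_{j\in N}(1-\zeta_j^1)$.
- The event that $\Delta=1$ arises at a given $j\in N$ has probability $q/\lambda$. In this case (10) forces $\zeta_j^0>\max_{i\in P}\zeta_i^0$.

Apply the No case of Lemma 8 to each realization of $\mathbf 1-\zeta^1$ and of $\zeta^0$. Since $\lambda m\le n\le\lambda(m+1)$, the probability of (10) is at most
$$2q\Big[1+\lambda m\Big(\frac1{n+1}+\alpha\Big)+\frac n\lambda\Big(\frac1{m+1}+\alpha\Big)\Big]\le6.2\,q.$$
A union bound over the copies and (11) give $\overline R(\theta)\le6.2Kq\le7\varepsilon$.

*Size of the gap.* By (11) and $-\ln(1-\delta)\le1/\lambda$,
$$\ln(K/\varepsilon)\le m\ln(1/\delta)+m+1+\ln(10/9)\le3m\ln(1/\delta).$$
Hence $\kappa\ln(K/\varepsilon)\le3\lambda m$. ∎

### A.4 Proofs of Propositions 4 and 5

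**Proposition 4.** Regard $\ell$ as a function of $\zeta$, and fix $t\ge0$. Let $E$ be the complement of the convex hull of the vertices with $\ell\le t$. This set is a finite union of halfspaces. It contains $\{\ell>t\}$ by quasi-convexity, and the two sets contain the same vertices.

Flipping a coordinate multiplies the mass of a vertex by at most $\lambda$, so $\mu(E_1)\le(1+\lambda d)\mu(E_0)$. By (4),
$$\mathbb P(\ell(\zeta)>t)\le(19+\lambda d)\,\mu(\ell>t).$$
Integrating over $t$ proves the inequality.

For the lower bound, use the data, noise and threshold $t$ of Example 1, and the network $z\mapsto h(c(t-\sum_jz_j))$. As $c\to\infty$, its squared loss converges to the error indicator on the supports of both noises. Letting $\rho\uparrow1$ then gives the ratio $1+\lambda d$. ∎

**Proposition 5.** Give mass $1-\gamma$ to $(x,Y)=(1,0)$ and mass $\gamma$ to $(1-\delta,1)$. Under dropout the inputs are $0$, $1-\delta$ and $1$. The conditional means of $Y$ at these inputs are $\gamma$, $1$ and $0$.

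Choose $0<z_1<1-\delta<z_2<1$. Evaluate the functions $1$, $h(c(z-z_1))$ and $h(c(z-z_2))$ at the three inputs. As $c\to\infty$, the resulting matrix tends to a triangular matrix with unit diagonal. So two hidden units can interpolate the conditional means, and every dropout minimizer does so. The dropout value is $\delta\gamma(1-\gamma)$.

When $\xi\equiv1$, the first atom produces the input $1-\delta$, where every minimizer predicts $1$. The loss is thus at least $1-\gamma$. The zero network has loss $\gamma$ under every noise, so the minimax value is at most $\gamma$. ∎

## References

Ben-Or, M., and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.

Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability* 32, 1650–1673.

Bhangale, A., and Khot, S. (2022). UG-hardness to NP-hardness by losing half. *Theory of Computing* 18(5), 1–28.

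Blanchet, J., Kang, Y., Montiel Olea, J. L., Nguyen, V. A., and Zhang, X. (2020). Dropout training is distributionally robust optimal. arXiv:2009.06111.

Charikar, M., Makarychev, K., and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. (2011). Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing* 40.

He, S., Luo, Z.-Q., Nie, J., and Zhang, S. (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM Journal on Optimization* 19.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *STOC*. arXiv:1309.2987.

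Keller, N., and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*. arXiv:1710.07429.

Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics* 30.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171.

Nemirovski, A., and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17.

O'Donnell, R., Servedio, R. A., and Tan, L.-Y. (2022). Fooling polytopes. *Journal of the ACM* 69.

Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research* 15.

Xie, W., Ahmed, S., and Jiang, R. (2022). Optimized Bonferroni approximations of distributionally robust joint chance constraints. *Mathematical Programming* 191.
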